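# Replicability under Drift: Optimal Dynamic Regret without Knowing the Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm is $\rho$-replicable if two runs that share a random seed, but receive independent samples, take identical actions throughout with probability at least $1-\rho$. We determine the cost of this requirement when the data distribution drifts and the learner competes with the best action of every round. Over $T$ rounds with total variation $V$, the minimax dynamic regret for a finite hypothesis class $\mathcal H$ is
$$\tilde\Theta\Big(\min\Big\{T,\ (\log|\mathcal H|/\rho)^{2/5}\,T^{4/5}V^{3/5}+\sqrt T\log|\mathcal H|/\rho\Big\}\Big).$$
Bandit feedback with a fixed number of arms gives the same dependence on $T$, $V$ and $\rho$. We also find the minimax squared error for forecasting a drifting mean, including its dependence on the dimension. A single scheme attains all three rates without knowing $V$. Replicable learners must suffer linear regret already at $V\asymp T^{1/3}$, and replicability makes forecasting polynomially harder than offline denoising.

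## 1 Introduction

Repeating a learning experiment on fresh data usually changes its output. Replicable algorithms (Impagliazzo et al., 2022) avoid this: with the seed held fixed, two independent samples lead to exactly the same output with high probability. Most of the theory concerns iid data. Ahmadi, Bhandari and Blum (2024) extended it to online learning with arbitrary time-varying distributions, where the whole sequence of actions must be reproduced. They obtained sublinear *static regret* under full information, and left partial feedback and other learning problems as open directions.

When the distribution drifts, every fixed action may be poor. The usual criterion is then the *dynamic regret* against the best action of each round. Without replicability, its minimax rate under a variation budget $V$ is $T^{2/3}V^{1/3}$ (Besbes et al., 2014, 2015). The corresponding rate for forecasting a mean in squared error is $T^{1/3}V^{2/3}$ (Baby and Wang, 2019; Baby et al., 2021).

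To our knowledge, the replicable counterparts of these rates were not known. Restarting the algorithm of Ahmadi et al. $k$ times, each with parameter $\rho/k$, gives dynamic regret $\tilde O(k^{1/2}T^{5/6}\rho^{-1/3}+TV/k)$ for a fixed number of actions. This is $T^{8/9}$ for constant $V$ and $\rho$, and tuning $k$ requires knowing $V$.

In this paper we find the replicable rates up to logarithmic factors. Our contributions are as follows.

- **Online regression.** We give a replicable forecaster that is minimax optimal in the horizon, the variation, the number of changes, the dimension and $\rho$. It needs no information about the drift (Theorems 1 and 2).
- **A gap between forecasting and denoising.** Without replicability, the online and offline problems have the same rate. With it, their exponents of $T$ become $3/5$ and $1/2$ (Theorem 3).
- **Learning with arbitrary bounded losses.** We obtain the minimax dynamic regret for finite classes, including the dependence on $\log|\mathcal H|$ (Theorems 4 and 6).
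- **Bandit feedback.** The same rate in $T$, $V$ and $\rho$ is attainable when only the loss of the chosen action is seen, again without knowing the drift (Theorem 5).

| Problem | Unrestricted | $\rho$-replicable (this paper) |
|---|---|---|
| Offline denoising | $T^{1/3}V^{2/3}$ | $T^{1/2}V\rho^{-1}$ |
| Online regression | $T^{1/3}V^{2/3}$ | $T^{3/5}V^{6/5}\rho^{-4/5}$ |
| Learning, full or bandit feedback | $T^{2/3}V^{1/3}$ | $T^{4/5}V^{3/5}\rho^{-2/5}$ |

*Table 1: Drift terms of the minimax rates, for fixed dimension and number of actions. All rates are capped at $T$.*

**Notes on technical novelties.** A learner that adapts to unknown drift decides from the data when to change its action. These times are part of the output, so both runs must find the same ones. We randomize the restart test so that an epoch contributes one small disagreement probability, however many tests it contains. We also raise the evidence required for a restart linearly with the number of earlier restarts. This keeps the total disagreement below $\rho$ on every input and makes the algorithm settle at the optimal resolution.

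For the lower bounds, we show that disagreement probabilities of successive blocks add up for every online algorithm. We then show that actions with a small disagreement probability are nearly uncorrelated with the current parameter. Appendix B credits the earlier techniques used in both parts.

## 2 Problem Setup

Let $T\ge2$ and $\rho,\delta\in(0,1)$. For a sequence $(y_t)$ and an interval $I$, write $y_I=|I|^{-1}\sum_{t\in I}y_t$. The notation $\tilde O$ hides polylogarithmic factors in $T$, $1/\rho$ and $1/\delta$, and in the number of arms for bandits.

An adversary fixes distributions $D_1,\dots,D_T$ in advance. The samples $x_t\sim D_t$ are independent, with means $\theta_t$. The action in round $t$ is a function of a random seed and of the earlier feedback. We consider three protocols.

- **Online regression.** Each $x_t$ lies in the Euclidean unit ball of $\mathbb R^d$. The learner predicts $\hat\theta_t$ and then sees $x_t$. Its dynamic regret is $R_T=\sum_t\|\hat\theta_t-\theta_t\|_2^2$.
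- **Learning with full feedback.** Each $x_t\in[0,1]^{\mathcal H}$ lists the losses of $|\mathcal H|\ge2$ hypotheses on a fresh example. The learner picks $h_t$ and then sees $x_t$. Here $R_T=\sum_t\big(\theta_t(h_t)-\min_h\theta_t(h)\big)$.
- **Learning with bandit feedback.** This is the previous protocol with $\mathcal H=[K]$, except that only $x_t(h_t)$ is seen.

The norm $\|\cdot\|$ is $\ell_2$ for regression and $\ell_\infty$ otherwise. Drift is measured by
$$V_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|,\qquad S_T=1+\sum_{t=2}^T\mathbb 1\{\theta_t\ne\theta_{t-1}\}.$$

**Definition 1** (Ahmadi et al., 2024). An algorithm is *$\rho$-replicable* if, for every $D_{1:T}$, two runs with the same seed and independent samples take the same action in all $T$ rounds with probability at least $1-\rho$.

The online rates are all expressed through one function:
$$\psi(\nu,V,S)=\min\big\{1,\ aS^{3/2},\ a+a^{2/5}V^{3/5}\big\},\qquad\text{where } a=\frac{\nu}{\rho\sqrt T}.$$

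## 3 Replicable Online Regression

The following heuristic explains the form of $\psi$. Suppose that the mean takes $k$ values, each for $T/k$ rounds, with jumps of size $V/k$. An online learner must commit to each value before seeing the next, so it can spend about $\rho/k$ of its disagreement probability on each. At that level, replicable estimation from $T/k$ samples has error about $\sqrt d\,k^{3/2}/(\rho\sqrt T)=ak^{3/2}$, with $\nu=\sqrt d$. Equating this with $V/k$ gives error $a^{2/5}V^{3/5}$.

An algorithm has to reach this error without knowing $k$ or the locations of the jumps. Proofs for this section are in Appendix C.

### 3.1 Proposed algorithm and performance guarantees

We state the algorithm in a form that also serves Section 4. It uses a *signal* $y_t$ and a randomized *rounding rule* that turns an average of the signal into a decision. Put
$$\Lambda=\ln\frac{5T^2}{\rho\delta},\qquad \epsilon_j=2^{-j}.$$

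**Assumption 1.** The $y_t$ are independent with means $\theta_t$, and are independent of the random draws in Algorithm 1. There are $\beta,\sigma\ge1$ such that, for every fixed interval $I$ and every $\epsilon\in(0,1]$:

(a) if $|I|\ge\beta^2$, then $\Pr\big(\|y_I-\theta_I\|>\beta/\sqrt{|I|}\big)\le e^{-\Lambda}$;

(b) with a shared fresh seed, $\Pr\big(\mathrm{Round}(y_I,\epsilon)\ne\mathrm{Round}(\theta_I,\epsilon)\big)\le\sigma/(\epsilon\sqrt{|I|})$.

This assumption will be verified for each protocol, so it places no condition on the adversary.

> **Algorithm 1: `AuditAndRestart`**
>
> **Input:** signal, rounding rule, default decision $u_0$, audit probabilities $\pi_{ij}$, and seminorms $\|\cdot\|_{(j)}\le\|\cdot\|$. Set $\kappa=\lceil4\Lambda^2(4\beta+\sigma)/\rho\rceil$.
>
> For epoch $k=1,2,\dots$, and within it for stage $j=0,1,\dots$, until round $T$:
>
> 1. Let $I_j$ be the next $n_j=(\kappa k/\epsilon_j)^2$ rounds. Use decision $u_j$ during $I_j$.
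> 2. For each $i<j$, cut $I_j$ into consecutive *level-$i$ blocks* of $n_i$ rounds. When such a block begins, mark it as *audited* with probability $\pi_{ij}$.
> 3. When an audited level-$i$ block $B$ ends, draw $\xi\sim\mathrm{Exp}(1)$. Raise an *alarm* and end the epoch if
> $$\frac{\|y_B-y_{I_i}\|_{(i)}}{\epsilon_i}+\frac\xi\Lambda>3.$$
> 4. If the stage ends without an alarm, set $u_{j+1}=\mathrm{Round}(y_{I_j},\epsilon_j)$.

Blocks that end together are tested in increasing order of level. Every random draw is read from its own part of the seed, indexed by purpose, round and level. The seminorm $\|\cdot\|_{(j)}$ and the rounding rule of stage $j$ may depend on $u_j$. In that case Assumption 1(b) is required for each value of $u_j$.

For regression, take $y_t=x_t$, $u_0=0$, $\pi_{ij}=1$ and $\|\cdot\|_{(j)}=\|\cdot\|_2$, and predict $u_j$ in stage $j$. The rule $\mathrm{Round}(y,\epsilon)$ draws a uniform point from the ball of radius $\epsilon$ around $y$ by correlated sampling (Proposition 7).

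**Theorem 1.** *This forecaster is $\rho$-replicable. For every $D_{1:T}$, with probability at least $1-\delta$,*
$$R_T=\tilde O\big(T\psi(\sqrt d,V_T,S_T)^2\big)=\tilde O\left(\min\left\{T,\ \frac{dS_T^3}{\rho^2},\ \frac d{\rho^2}+\Big(\frac d{\rho^2}\Big)^{2/5}T^{3/5}V_T^{6/5}\right\}\right).$$
*It is given neither $V_T$ nor $S_T$.*

The next result shows that only logarithmic factors can be improved, even by a forecaster that is told the budgets.

**Theorem 2.** *There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, $d\ge1$, $V\ge0$ and $S\in[T]$. Every forecaster that is $\rho$-replicable on the class $\{V_T\le V,\ S_T\le S\}$ has $\mathbb E R_T\ge c\,T\psi(\sqrt d,V,S)^2$ on some member of that class.*

Part of this cost comes from having to act online. An *offline estimator* sees all of $x_{1:T}$ and then outputs $\hat\theta_{1:T}$.

**Theorem 3.** *Let $d=1$ and $\rho\le\rho_0$. Among offline estimators that are $\rho$-replicable on the class $\{V_T\le V\}$, the minimax value of $\mathbb ER_T$ over that class is*
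$$\tilde\Theta\big(\min\{T,\ \rho^{-2}+V\sqrt T/\rho\}\big).$$

**Remark 1.** For constant $V$ and $\rho$, the optimal error is $T^{1/3}$ without replicability, $T^{1/2}$ for replicable denoising, and $T^{3/5}$ for replicable forecasting.

## 4 Replicable Learning with Full and Bandit Feedback

We now turn to arbitrary bounded losses. Releasing a replicable estimate of the whole vector $\theta_t$ would cost a power of $|\mathcal H|$. We therefore track this vector internally and release only a hypothesis. Under bandit feedback the exploratory pulls must be reproduced as well, so we make them a function of the seed and of decisions already released. Proofs for this section are in Appendix D.

### 4.1 Proposed algorithms and performance guarantees

Put $\Lambda'=\Lambda+\ln(2|\mathcal H|)$. With full feedback, run Algorithm 1 with $y_t=x_t$, an arbitrary $u_0\in\mathcal H$, $\pi_{ij}=1$ and $\|\cdot\|_{(j)}=\|\cdot\|_\infty$. Play $u_j$ in stage $j$. The rule $\mathrm{Round}(y,\epsilon)$ draws $h$ with probability proportional to $\exp(-\Lambda'y(h)/\epsilon)$ by correlated sampling.

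**Theorem 4.** *This learner is $\rho$-replicable. For every $D_{1:T}$, with probability at least $1-\delta$, it has $R_T=\tilde O\big(T\psi(\ln|\mathcal H|,V_T,S_T)\big)$. That is,*
$$R_T=\tilde O\left(\min\left\{T,\ \frac{S_T^{3/2}\sqrt T\ln|\mathcal H|}\rho,\ \frac{\sqrt T\ln|\mathcal H|}\rho+\Big(\frac{\ln|\mathcal H|}\rho\Big)^{2/5}T^{4/5}V_T^{3/5}\right\}\right).$$

With bandit feedback, the decisions are nested sets of arms. An audit now requires pulling discarded arms, so audits must be rare.

> **Algorithm 2: `AuditAndRestart` with bandit feedback**
>
> Run Algorithm 1 with decisions $u_j=A_j\subseteq[K]$, where $A_0=[K]$. Use $\pi_{ij}=2^{i-j}$ and $\|v\|_{(j)}=\max_{h\in A_j}|v(h)|$.
>
> 1. In round $t$ of stage $j$, let $i(t)$ be the smallest level whose current block is audited, or $j$ if there is none.
> 2. Read a uniform $b_t\in[K]$ from the seed. Pull $b_t$ if $b_t\in A_{i(t)}$. Otherwise pull the first arm of $A_j$.
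> 3. Use the signal $y_t(h)=K\,\mathbb 1\{b_t=h\}\,x_t(h)$.
> 4. To compute $\mathrm{Round}(y,\epsilon)$ in stage $j$, set the coordinates of $y$ outside $A_j$ to zero. Draw $\tilde y\sim N\big(y,\frac{\epsilon^2}{2\Lambda'}\mathrm{Id}\big)$ by correlated sampling, and return
> $$A_{j+1}=\Big\{h\in A_j:\ \tilde y(h)\le\min_{h'\in A_j}\tilde y(h')+14\epsilon\Big\}.$$

The learner knows $y_t(h)$ for every $h\in A_{i(t)}$. Since the sets are nested, this covers every coordinate that Algorithm 1 reads.

**Theorem 5.** *Algorithm 2 is $\rho$-replicable. For every $D_{1:T}$, with probability at least $1-\delta$, it has $R_T=\tilde O\big(T\psi(K,V_T,S_T)\big)$.*

Neither learner is given $V_T$ or $S_T$. The following lower bound matches Theorem 4 in all parameters, and Theorem 5 for every fixed $K$.

**Theorem 6.** *Let $\rho\le\rho_0$, $|\mathcal H|\ge2$, $V\ge0$ and $S\in[T]$. Under full or bandit feedback, every learner that is $\rho$-replicable on the class $\{V_T\le V,\ S_T\le S\}$ has $\mathbb ER_T=\Omega\big(T\psi(\ln|\mathcal H|,V,S)\big)$ on some member of that class. The hard instances are binary classification problems with the 0-1 loss.*

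**Remark 2.** With two actions and $S=\lceil(\rho^2T)^{1/3}\rceil$ stationary pieces, Theorem 6 forces linear regret. An unrestricted learner has regret $\tilde O(\sqrt{ST})$ on the same instances.

## 5 Conclusion

We determined the minimax dynamic regret of replicable regression and learning under drift, up to logarithmic factors. Replicability lowers the tolerable variation from order $T$ to order $T^{1/3}$. Not knowing the drift costs at most logarithmic factors more, and so does bandit feedback with a fixed number of arms. Smoother classes of drift and oracle-efficient learners are natural next questions.

## References

- S. Ahmadi, S. Bhandari, A. Blum. Replicable online learning. arXiv:2411.13730, 2024.
- O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
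- D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
- D. Baby, X. Zhao, Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online learning. AISTATS, 2021.
- D. Baby, S. Garg, T. Yen, S. Balakrishnan, Z. Lipton, Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. NeurIPS, 2023.
- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
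- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. COLT, 2019.
- R. Deb, A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. ICLR, 2023.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- J. Komiyama, S. Ito, Y. Yoshida, S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
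- E. Mammen, S. van de Geer. Locally adaptive regression splines. Annals of Statistics, 1997.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

# Appendix

## A Limitations

The adversary is oblivious and the horizon is known. The lower bounds assume that $\rho$ is below an absolute constant, which we have not optimized. We do not claim that the dependence on $K$ in Theorem 5 is optimal.

Our guarantees are statistical. The full-feedback learner enumerates $\mathcal H$, and correlated sampling in $\mathbb R^d$ or $\mathbb R^K$ may take time exponential in the dimension. The estimator in Theorem 3 uses $V$ and is replicable only on the stated class, whereas the online algorithms are replicable on all inputs.

## B Related work

**Replicable algorithms.** The closest work is Ahmadi et al. (2024), whose model we adopt and whose guarantees concern static regret. Esfandiari et al. (2023), Komiyama et al. (2024) and Deb and Banerjee (2026) study replicable bandits with stationary rewards. Combining a stable output distribution, such as the exponential mechanism (McSherry and Talwar, 2007), with correlated sampling is a standard route to replicability (Bun et al., 2023). Our restart test is a relative of the sparse vector technique (Dwork et al., 2009). Its analysis uses memoryless noise, as do Kalai and Vempala (2005) and Ahmadi et al. (2024).

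**Lower bounds for replicability.** Canonical outputs appear in the coin lower bound of Impagliazzo et al. (2022). Hopkins et al. (2024) connect replicable mean estimation with isoperimetry. Lemma 11 is a Bayesian form of that connection, suited to average loss. Banihashem et al. (2026) prove a lower bound of $\Omega(nk^2)$ samples for composing $k$ adaptively chosen problems of sample complexity $n$, and separate this from non-adaptive composition. Lemma 12 and Theorem 3 exhibit a closely related effect. In our setting the sequence is fixed in advance, each block has its own samples, and the learner may fail on any blocks it likes at a cost in regret.

**Learning under drift.** The offline rate for total variation denoising is classical (Mammen and van de Geer, 1997). Baby and Wang (2019) obtain it online with adaptive restarts. Baby et al. (2023) give a low-switching forecaster that refreshes an average at geometrically spaced times, restarts when a test fails, and charges each restart to the variation. Algorithm 1 and the epoch count in Lemma 10 use that structure, with a different test and growing thresholds. Replaying earlier stages at random, as Algorithm 2 does, is due to Auer et al. (2019) and Chen et al. (2019); see also Wei and Luo (2021). Hard instances made of independent blocks go back to Besbes et al. (2014, 2015).

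## C Omitted proofs from Section 3

We use two known results. Write $\mathrm{TV}$ for total variation distance, $\gamma$ for the standard Gaussian measure, and $\Phi,\varphi$ for the standard normal distribution function and density.

**Proposition 7** (correlated sampling; Kleinberg and Tardos, 2002; Angel and Spinka, 2019). *For distributions on a finite set, or densities on $\mathbb R^d$, there are a random seed $\omega$ and a sampler $\mathrm{CS}$ such that $\mathrm{CS}(p,\omega)\sim p$ and $\Pr(\mathrm{CS}(p,\omega)\ne\mathrm{CS}(q,\omega))\le2\,\mathrm{TV}(p,q)$ for all $p,q$.*

**Proposition 8** (Gaussian isoperimetry; Borell, 1975). *Let $C\subseteq\mathbb R^d$ be closed, and let $C^r$ be its closed Euclidean $r$-neighborhood. Then $\gamma(C^r)\ge\Phi(\Phi^{-1}(\gamma(C))+r)$.*

### C.1 Analysis of Algorithm 1

Suppose that Assumption 1 holds. Let $T_k$ be the length of epoch $k$, and put $\alpha_k=\beta/(\kappa k)\le1/16$. Stage $j\ge1$ is reached only if $n_{j-1}\le T_k$, that is,
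$$\kappa k\,2^j\le2\sqrt{T_k}.\tag{1}$$
Hence $j\le\log_4T$, and there are at most $\min\{\Lambda,T\}$ levels.

Let $\mathcal E$ be the event that $\|y_I-\theta_I\|\le\beta/\sqrt{|I|}$ for all intervals $I\subseteq[T]$ of length at least $\beta^2$. It fails with probability at most $T^2e^{-\Lambda}\le\rho/4$. On $\mathcal E$, every interval $I$ of length $n_i$ in epoch $k$ satisfies
$$\|y_I-\theta_I\|\le\alpha_k\epsilon_i.\tag{2}$$
Let $\mathcal G$ be the event that $\mathcal E$ holds and all variables $\xi$ are at most $\Lambda$. It fails with probability at most $2T^2e^{-\Lambda}$.

**Lemma 9.** *Define the ideal run by replacing every $y_t$ with $\theta_t$ and keeping the seed. With probability at least $1-\rho/2$, the actual run has the same epochs, audits and decisions as the ideal run.*

*Proof.* We bound two kinds of exceptional events along the ideal run.

*Close tests.* Write the ideal test statistic as $W=w+\xi/\Lambda$, where $w$ is determined before $\xi$ is drawn. Call a test in epoch $k$ *close* if $|W-3|\le2\alpha_k$. For every real $s$ and every $s'\ge0$, we have $\Pr(\xi>s+s')\ge e^{-s'}\Pr(\xi\ge s)$. Conditionally on the past of the ideal run, it follows that
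$$\Pr(\text{the test is close})\le4\alpha_k\Lambda\,\Pr(W\ge3-2\alpha_k).$$
Consider the first test of the epoch with $W\ge3-2\alpha_k$, if there is one. Summing over its possible positions, it is close with probability at most $4\alpha_k\Lambda$. Earlier tests are not close. If this test is not close either, it raises an alarm and ends the epoch. So epoch $k$ contains a close test with probability at most $4\beta\Lambda/(\kappa k)$.

*Rounding mismatches.* Condition on the ideal run up to a call of the rounding rule. This fixes $I_j$ and $u_j$, and does not change the law of the signal or of the call's seed. By Assumption 1(b), the inputs $y_{I_j}$ and $\theta_{I_j}$ give different results with probability at most $\sigma/(\epsilon_j\sqrt{n_j})=\sigma/(\kappa k)$. An epoch contains at most $\Lambda$ calls.

Since $\sum_{k\le T}1/k\le\Lambda$, the two kinds of events have total probability at most $\Lambda^2(4\beta+\sigma)/\kappa\le\rho/4$.

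Suppose that neither occurs and that $\mathcal E$ holds. While the runs agree, (2) shows that their test statistics differ by at most $2\alpha_k$. The next test or rounding call therefore has the same outcome in both. By induction they agree throughout. ∎

In every protocol, the actions are determined by the seed, epochs, audits and decisions. The ideal run does not depend on the samples. Applying Lemma 9 to each of two runs therefore proves $\rho$-replicability.

We next measure how well the stages of an epoch describe the present. For a round $t$ in stage $j$, call level $i<j$ *stale* if $\|\theta_t-\theta_{I_i}\|_{(i)}>5\epsilon_i$. The *depth* $m(t)$ is the smallest stale level, or $j$ if no level is stale. A level-$i$ block $B\subseteq[T]$ is called

- *interior* if it ends strictly before the last round of its epoch;
- *off* if $\|\theta_B-\theta_{I_i}\|_{(i)}>4\epsilon_i$;
- *missed* if it is both interior and off.

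By (2), on $\mathcal E$ an off block fails its test if it is tested. Missed blocks are thus unaudited, and there are none when all $\pi_{ij}=1$.

Define
$$a_0=\kappa/\sqrt T,\qquad \bar M=\min\{S_T,\ 1+2(V_T/a_0)^{2/5}\},\qquad \epsilon_*=a_0\bar M^{3/2}.$$
Then
$$T\epsilon_*^2=\kappa^2\bar M^3,\qquad \epsilon_*\le4\min\big\{a_0S_T^{3/2},\ a_0+a_0^{2/5}V_T^{3/5}\big\}.\tag{3}$$

**Lemma 10.** *On $\mathcal G$, the number $M$ of epochs is at most $\bar M$. Moreover, let $U$ be the set of rounds $t$ that do not lie in a missed block of level $m(t)$. Then*
$$\sum_{t\in U}\epsilon_{m(t)}^2\le3\Lambda T\epsilon_*^2,\qquad\sum_{t\in U}\epsilon_{m(t)}\le7T\epsilon_*.$$

*Proof.* Each epoch $k<M$ ends with an alarm at some level $i$. Since $\xi\le\Lambda$, (2) gives $\|\theta_B-\theta_{I_i}\|>\epsilon_i$. Both vectors are averages of means from that epoch. The variation $v_k$ inside the epoch therefore exceeds $\epsilon_i$. In particular the epoch contains a change, so $M\le S_T$.

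Also $T_k\ge n_i$, so $v_k\ge\kappa k/\sqrt{T_k}$. By Hölder's inequality,
$$\tfrac35\kappa^{2/3}(M-1)^{5/3}\le\sum_{k<M}(\kappa k)^{2/3}\le\sum_{k<M}v_k^{2/3}T_k^{1/3}\le V_T^{2/3}T^{1/3}.$$
This gives $M-1\le2(V_T/a_0)^{2/5}$, and hence $M\le\bar M$.

Let $N_i$ be the number of rounds in $U$ with depth $i$. Each such round $t$ lies in one of the following:

1. Stage $i$ of its epoch.
2. A level-$i$ block that was started but is not interior. Each epoch has at most one.
3. An interior level-$i$ block $B$ that is not off.

In the third case, staleness gives $\|\theta_t-\theta_B\|>\epsilon_i$, so the variation inside $B$ exceeds $\epsilon_i$. Interior blocks of one level are disjoint. At most $\min\{S_T,V_T/\epsilon_i\}$ of them are therefore of this kind. Each interval in the list has at most $(\kappa\bar M/\epsilon_i)^2$ rounds, so
$$N_i\le(\kappa\bar M/\epsilon_i)^2\big(2\bar M+\min\{S_T,V_T/\epsilon_i\}\big).$$

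Suppose that $\epsilon_i>\epsilon_*$. We claim that the last minimum is at most $\bar M$. This is clear if $\bar M=S_T$. Otherwise $V_T/a_0\le\bar M^{5/2}$, so $V_T/\epsilon_*\le\bar M$. Consequently $N_i\le3T\epsilon_*^2/\epsilon_i^2$ whenever $\epsilon_i>\epsilon_*$. The same inequality is trivial when $\epsilon_i\le\epsilon_*$, because $N_i\le T$.

Summing over at most $\Lambda$ levels gives the first bound. For the second,
$$\sum_iN_i\epsilon_i\le T\epsilon_*+3T\epsilon_*^2\sum_{i:\,\epsilon_i>\epsilon_*}\epsilon_i^{-1}\le7T\epsilon_*.\qquad∎$$

We record one consequence for the case in which all blocks are audited and all seminorms equal $\|\cdot\|$. On $\mathcal E$, every round $t$ of stage $j$ with $m(t)\ge1$ satisfies
$$\|\theta_t-y_{I_{j-1}}\|\le18\,\epsilon_{m(t)}.\tag{4}$$
To see this, put $i=m(t)-1$. Level $i$ is not stale, so $\|\theta_t-\theta_{I_i}\|\le5\epsilon_i$. By (2), $\|\theta_{I_i}-y_{I_i}\|\le\epsilon_i$. Finally, either $i=j-1$, or $I_{j-1}$ is a union of level-$i$ blocks that all passed their tests. In both cases $\|y_{I_i}-y_{I_{j-1}}\|\le3\epsilon_i$. The three terms sum to $9\epsilon_i$.

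**Proof of Theorem 1.** We first verify Assumption 1. Let $n=|I|$ and $\Delta=y_I-\theta_I$. Independence gives $\mathbb E\|\Delta\|\le n^{-1/2}$. Changing one sample changes $\|\Delta\|$ by at most $2/n$. McDiarmid's inequality then gives (a) with $\beta=1+\sqrt{2\Lambda}$.

Consider two balls of radius $\epsilon$ whose centers differ by $\Delta$. A line parallel to $\Delta$ meets their set difference in length at most $\|\Delta\|$. The volume of the unit ball in dimension $d-1$ is at most $\sqrt d$ times that in dimension $d$. The uniform laws on the two balls therefore have total variation distance at most $\sqrt d\|\Delta\|/\epsilon$. Proposition 7 gives (b) with $\sigma=2\sqrt d$.

Thus $\kappa=\tilde O(\sqrt d/\rho)$, and Lemma 9 gives replicability.

The prediction error is always at most $3$. On $\mathcal G$, if $m(t)\ge1$, then (4) and $\|u_j-y_{I_{j-1}}\|\le\epsilon_{j-1}\le2\epsilon_{m(t)}$ bound the error by $20\epsilon_{m(t)}$. This bound therefore holds at every depth. No block is missed, so Lemma 10 gives
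$$R_T\le\min\{9T,\ 1200\Lambda T\epsilon_*^2\}$$
on $\mathcal G$. Since $\Pr(\mathcal G)\ge1-\delta$, (3) completes the proof. ∎

### C.2 Lower bounds

Let $\chi:\mathbb R^d\to[-1,1]^d$ clip each coordinate. This map is 1-Lipschitz. For $g\sim\gamma$,
$$\mathbb E\|\chi(g)\|_1\ge\mathbb E\|\chi(g)\|_2^2=(1-2\varphi(1))\,d\ge d/2.\tag{5}$$

**Lemma 11.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $(P_g)_{g\in\mathbb R^d}$ be distributions on a finite set with $\mathrm{TV}(P_g,P_{g'})\le\lambda\|g-g'\|_2$. Draw $g\sim\gamma$, and then $X,X'$ independently from $P_g$. Suppose that a deterministic map $F$ satisfies*
$$p:=\Pr(F(X)\ne F(X'))\le c_1\min\{1,\sqrt d/\lambda\}.$$
*Then $\mathbb E\langle w(F(X)),\chi(g)\rangle\le d/8$ for every map $w$ into $[-1,1]^d$.*

*Proof.* Call a closed set *small* if its Gaussian measure is at most $e^{-d/512}$, and *large* otherwise. We first show that, for an absolute $c_0>0$, every small set $C$ and every $r\in(0,1]$ satisfy
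$$\gamma(C^r\setminus C)\ge c_0\,r\sqrt d\,\gamma(C).\tag{6}$$
Assume $\gamma(C)>0$ and put $z=\Phi^{-1}(\gamma(C))$. Then $z<3$, because $e^{-1/512}<\Phi(3)$. By Proposition 8, the left side of (6) is at least $\int_z^{z+r}\varphi$.

- If $z\le-1$, this integral is at least $r\varphi(z)\ge r|z|\Phi(z)$. Moreover $\Phi(z)\ge\varphi(z-1)\ge e^{-3z^2}$, so $z^2\ge d/1536$.
- If $-1<z<3$, the integral is at least $r\varphi(4)$. Moreover $\gamma(C)\ge e^{-2}$, so $d\le1024$.

In both cases (6) follows.

For each of the finitely many outputs $o$, define the *cell* $C_o=\{g:P_g(F=o)\ge3/4\}$. The cells are closed and disjoint. Given $g$, the disagreement probability is
$$p(g)=1-\sum_oP_g(F=o)^2\ge1-\max_oP_g(F=o).$$
Thus $p(g)\ge1/4$ outside the cells, and $P_g(F\ne o)\le p(g)$ on $C_o$. With probability at least $1-4p$, the vector $g$ therefore lies in some cell $C_o$ and $F(X)=o$. In particular, the complement of the cells has measure at most $4p$.

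Take $r=\min\{1,1/(8\lambda)\}$. On the shell $C_o^r\setminus C_o$ we have $P_g(F=o)\ge5/8$. The shells are thus disjoint from each other and from all cells. By (6), the small cells have total measure at most $4p/(c_0r\sqrt d)$.

Let $E$ be the event that $g$ lies in a large cell $C_o$ and $F(X)=o$. Since $r\sqrt d\ge\frac18\min\{1,\sqrt d/\lambda\}$,
$$\Pr(E^c)\le4c_1+32c_1/c_0\le1/32$$
for a small enough $c_1$.

The coordinates of $\chi(g)$ are independent, centered and bounded by one. For a large cell, Jensen's inequality and Hoeffding's lemma give
$$\exp\Big(\tfrac1{16}\mathbb E[\langle w(o),\chi(g)\rangle\mid g\in C_o]\Big)\le\frac{e^{d/512}}{\gamma(C_o)}\le e^{d/256}.$$
This conditional mean is therefore at most $d/16$.

Define $w^*(g)=w(o)$ on each large cell $C_o$, and $w^*(g)=0$ elsewhere. Then $\mathbb E\langle w^*(g),\chi(g)\rangle\le d/16$. Since $w(F(X))=w^*(g)$ on $E$, we obtain
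$$\mathbb E\langle w(F(X)),\chi(g)\rangle\le d/16+2d\Pr(E^c)\le d/8.\qquad∎$$

**The hard instances.** Let $Q_\mu$, for $\mu\in[-\frac12,\frac12]^d$, be distributions on a finite set. Each sample $x_t$ will be a fixed function of a draw from some $Q_\mu$, with mean $\theta(\mu)$. Suppose that, for some $\nu>0$,
$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le\frac{2d}{\nu^2}\|\mu-\mu'\|_2^2,\qquad\|\theta(\mu)-\theta(\mu')\|\le\|\mu-\mu'\|_\infty.\tag{7}$$
With $a=\nu/(\rho\sqrt T)$ and $\psi=\psi(\nu,V,S)$, set
$$\rho_0=c_1/8,\qquad\tau=c_1\psi/24,\qquad k=\min\big\{S,\ \max\{1,\lceil(V/a)^{2/5}\rceil\}\big\}.$$
Cut $[T]$ into $k$ consecutive blocks with lengths in $[T/(2k),2T/k]$. Draw independent $g_1,\dots,g_k\sim\gamma$, and use $Q_{\tau\chi(g_b)}$ throughout block $b$.

Every realization has $S_T\le S$ and $V_T\le2\tau(k-1)$. If $k\ge2$, then $V>a$, so $\psi\le2a^{2/5}V^{3/5}$. As $k-1\le(V/a)^{2/5}$, it follows that $V_T\le V$. All realizations thus belong to the required class. We also have $ak^{3/2}\ge\psi/2$, and so
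$$\tau\le c_1ak^{3/2}/12.\tag{8}$$

Run an algorithm twice on this random instance, with a common seed and conditionally independent draws. Let $\mathcal F_b$ be generated by the seed, by $g_1,\dots,g_b$, and by the draws of both runs in blocks $1,\dots,b$.

**Lemma 12.** *Suppose that the algorithm is $\rho$-replicable on every realization, with $\rho\le\rho_0$. There are events $G_b\in\mathcal F_{b-1}$ with $\sum_b\Pr(G_b)\ge k/2$ such that the following holds. On $G_b$, the action $z_t$ of the first run in any round $t$ of block $b$ satisfies*
$$\mathbb E[\langle w(z_t),\chi(g_b)\rangle\mid\mathcal F_{b-1}]\le d/8$$
*for every map $w$ into $[-1,1]^d$.*

*Proof.* Condition on $\mathcal F_{b-1}$. Because the algorithm is online, the action sequences of the two runs in block $b$ are deterministic functions $F_b(X)$ and $F_b'(X')$ of their draws in that block. Let $X''$ be a third conditionally independent copy. Then
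$$p_b:=\Pr(F_b(X)\ne F_b(X'')\mid\mathcal F_{b-1})\le2\Pr(F_b(X)\ne F'_b(X')\mid\mathcal F_{b-1}),$$
since two different outputs cannot both equal $F_b'(X')$.

Let $E_b\in\mathcal F_{b-1}$ be the event that the runs agree before block $b$. The first disagreement occurs in at most one block, so
$$\sum_b\mathbb E[\mathbb 1_{E_b}\,p_b]\le2\rho.$$
Put $G_b=E_b\cap\{p_b\le8\rho/k\}$. Markov's inequality gives
$$\sum_b\Pr(G_b)\ge k(1-\rho)-k/4\ge k/2.$$

By (7) and Pinsker's inequality, the law of a block is $\lambda$-Lipschitz in $g_b$ for total variation, with $\lambda=\tau\sqrt{2Td/k}/\nu$. By (8),
$$c_1\frac{\sqrt d}{\lambda}=\frac{c_1\rho a\sqrt k}{\sqrt2\,\tau}\ge\frac{8\rho}k.$$
Also $8\rho/k\le c_1$. Since $g_b$ is independent of $\mathcal F_{b-1}$, Lemma 11 applies to $F_b$ on $G_b$. ∎

**Proof of Theorem 2.** Let $Q_\mu$ be the product distribution on $\{\pm1\}^d$ with mean $\mu$. Let $x_t$ be a draw divided by $\sqrt d$. For two signs with means $s,s'\in[-\frac12,\frac12]$, bounding KL by the chi-squared divergence gives
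$$\mathrm{KL}\le\frac{(s-s')^2}{1-s'^2}\le2(s-s')^2.\tag{9}$$
Thus (7) holds with $\nu=\sqrt d$.

Take $w(\hat\theta)=\chi(\sqrt d\,\hat\theta/\tau)$. Clipping does not increase the distance to a point of the cube. In block $b$, therefore,
$$\|\hat\theta_t-\theta_t\|_2^2\ge\frac{\tau^2}d\|w(\hat\theta_t)-\chi(g_b)\|_2^2\ge\frac{\tau^2}d\Big(\|\chi(g_b)\|_2^2-2\langle w(\hat\theta_t),\chi(g_b)\rangle\Big).$$
By (5) and Lemma 12, the conditional expectation on $G_b$ is at least $\tau^2/4$. Errors are nonnegative off $G_b$, so
$$\mathbb ER_T\ge\frac k2\cdot\frac T{2k}\cdot\frac{\tau^2}4=\Omega(T\psi^2).$$
Some realization of $g_{1:k}$ attains at least this average. ∎

### C.3 The offline rate

**Proof of Theorem 3.** Put $a=1/(\rho\sqrt T)$ and $\epsilon=\sqrt{a^2+aV}$. The claimed rate is $T\min\{1,\epsilon^2\}$.

*Upper bound.* If $\epsilon>1$, output zero. Otherwise let $\mathcal N$ be the set of sequences with values in $\epsilon\mathbb Z\cap[-1,1]$ and at most $V/\epsilon$ jumps. Then
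$$\ln|\mathcal N|\le H:=(1+V/\epsilon)\ln(3T/\epsilon).$$
Round $\theta_1$ to the grid, and round again whenever the mean has moved by more than $\epsilon$ since the last rounding. This produces $f^*\in\mathcal N$ with $\|f^*-\theta\|_2^2\le4\epsilon^2T$.

Since $\epsilon\ge\max\{a,\sqrt{aV}\}$, we have $\epsilon/a\le1+V/\epsilon\le2\epsilon/a$. Hence
$$\epsilon^2T\le H^2/\rho^2=\tilde O(\epsilon^2T).$$

Set $L=128H/\rho^2$. By correlated sampling, output $f\sim q_x$, where $q_x(f)\propto\exp(-\|x-f\|_2^2/L)$ on $\mathcal N$.

Put $e=x-\theta$. The ratio $q_x/q_\theta$ is proportional to $\exp(2\langle e,f-\theta\rangle/L)$, whose exponent has mean zero over $x$. Hoeffding's lemma and two applications of Jensen's inequality give
$$\begin{aligned}\mathbb E\,\mathrm{KL}(q_\theta\|q_x)&\le\ln\mathbb E_{f\sim q_\theta}\exp\big(2\|f-\theta\|_2^2/L^2\big)\\&\le\frac2L\ln\mathbb E_{f\sim q_\theta}\exp\big(\|f-\theta\|_2^2/L\big)\\&=\frac2L\ln\frac{|\mathcal N|}{\sum_{f}\exp(-\|f-\theta\|_2^2/L)}\le\frac2L\Big(H+\frac{4\epsilon^2T}L\Big)\le\frac{\rho^2}{32}.\end{aligned}$$
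So $\mathbb E\,\mathrm{TV}(q_\theta,q_x)\le\rho/8$. Proposition 7 and the triangle inequality give replicability.

For the error, the Gibbs variational principle gives $\mathbb E_{f\sim q_x}\|x-f\|_2^2\le\|x-f^*\|_2^2+LH$. Put $Z_f=2\langle e,f-\theta\rangle-\frac12\|f-\theta\|_2^2$. Hoeffding's lemma gives $\mathbb E\exp(Z_f/4)\le1$ for each fixed $f$, so $\mathbb E\max_fZ_f\le4H$. Expanding the squares and taking expectations yields
$$\tfrac12\mathbb E\|f-\theta\|_2^2\le4\epsilon^2T+LH+4H=\tilde O(\epsilon^2T).$$

*Lower bound.* Take $k=\min\{T,\max\{1,\lceil\sqrt{V/a}\rceil\}\}$ blocks with lengths in $[T/(2k),2T/k]$. Put $\tau=c_1\min\{1,\epsilon\}/4$. Draw a standard Gaussian $g\in\mathbb R^k$, and let the samples in block $b$ be signs with mean $\tau\chi(g)_b$. If $k\ge2$, then $V>a$ and $\epsilon\le\sqrt{2aV}$. Hence $V_T\le2\tau(k-1)\le V$ in all cases.

We apply Lemma 11 once, in dimension $k$, to the entire sample. By (9), we may take $\lambda=\tau\sqrt{2T/k}$. Since $ak\ge\min\{1,\epsilon\}/\sqrt2$,
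$$c_1\sqrt k/\lambda=c_1\rho ak/(\sqrt2\,\tau)\ge2\rho.$$
With probability at least $1/2$ over the seed, the disagreement probability averaged over $g$ is at most $2\rho\le c_1$. The lemma applies to each such seed.

Let $w_b$ be the average of $\hat\theta_t/\tau$ over block $b$, clipped to $[-1,1]$. Convexity gives $R_T\ge\frac T{2k}\tau^2\|w-\chi(g)\|_2^2$. By (5) and Lemma 11, the last squared norm has mean at least $k/4$ for these seeds. Thus $\mathbb ER_T\ge T\tau^2/16$. ∎

## D Omitted proofs from Section 4

**Proof of Theorem 4.** Hoeffding's inequality and a union bound over $\mathcal H$ give Assumption 1(a) with $\beta=\sqrt{\Lambda'}$.

For (b), put $\eta=\Lambda'/\epsilon$, $n=|I|$ and $\Delta=y_I-\theta_I$. Let $q$ and $q'$ be the rounding distributions at $\theta_I$ and $y_I$. Then
$$\mathrm{KL}(q\|q')=\eta\,\mathbb E_{h\sim q}\Delta(h)+\ln\mathbb E_{h\sim q}e^{-\eta\Delta(h)}.$$
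The first term has mean zero. By Jensen's inequality and Hoeffding's lemma, the second has mean at most $\eta^2/(8n)$. Thus $\mathbb E\,\mathrm{TV}(q,q')\le\eta/(4\sqrt n)$, and (b) holds with $\sigma=\Lambda'$.

It follows that $\kappa=\tilde O(\ln|\mathcal H|/\rho)$, and Lemma 9 gives replicability.

A rounding call returns an $h$ with $y(h)>\min_{h'}y(h')+\epsilon$ with probability at most $|\mathcal H|e^{-\Lambda'}\le e^{-\Lambda}$. There are at most $T$ calls. With probability at least $1-\delta$, no call does so and $\mathcal G$ holds.

On this event, consider a round $t$ of stage $j$ with $m(t)\ge1$. By (4),
$$\theta_t(u_j)-\min_h\theta_t(h)\le2\|\theta_t-y_{I_{j-1}}\|_\infty+\epsilon_{j-1}\le38\,\epsilon_{m(t)}.$$
The same bound is trivial at depth zero. No block is missed, so Lemma 10 gives $R_T\le\min\{T,266\,T\epsilon_*\}$. Now apply (3). ∎

**Proof of Theorem 5.** The proof has four steps.

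*Step 1: replicability.* The vectors $y_t$ are independent with means $\theta_t$. Each coordinate lies in $[0,K]$ and has variance at most $K$. For $n=|I|$, Bernstein's inequality gives
$$\|y_I-\theta_I\|_\infty\le\sqrt{2K\Lambda'/n}+2K\Lambda'/(3n)$$
with probability at least $1-e^{-\Lambda}$. Hence Assumption 1(a) holds with $\beta=2\sqrt{K\Lambda'}$.

Two Gaussians with covariance $s^2\mathrm{Id}$, whose means differ by $\Delta$, have total variation distance at most $\|\Delta\|_2/(2s)$. Also $\mathbb E\|y_I-\theta_I\|_2\le K/\sqrt n$. Hence (b) holds with $\sigma=K\sqrt{2\Lambda'}$ for every value of $A_j$.

Thus $\kappa=\tilde O(K/\rho)$. The $b_t$ are part of the shared seed, so Lemma 9 gives replicability.

*Step 2: the good event.* Besides $\mathcal G$, we require the following three properties.

(i) Every rounding call has $\|\tilde y-y\|_\infty\le\epsilon$.

(ii) Each stage $j$ has at most $3\Lambda2^{j-i}$ audited blocks of each level $i<j$.

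(iii) Each stage $j$ has at most $\Lambda2^{j-i}$ missed blocks of each level $i<j$.

A given call violates (i) with probability at most $2Ke^{-\Lambda'}=e^{-\Lambda}$.

For (ii) and (iii), condition on the history at the start of the stage. The audit coins of its scheduled blocks have not yet been read. The number of successes at level $i$ is dominated by a binomial variable $Z$ with mean $2^{j-i}$. Since $\mathbb Ee^Z\le\exp(2\cdot2^{j-i})$, property (ii) fails with probability at most $e^{-\Lambda}$.

The same history determines which scheduled blocks are off, because the means are fixed in advance. If at least $\lceil\Lambda2^{j-i}\rceil$ blocks are off, the first $\lceil\Lambda2^{j-i}\rceil$ of them all have unsuccessful coins with probability at most $e^{-\Lambda}$. On $\mathcal E$, the epoch ends no later than the end of the first off block with a successful coin. This gives (iii).

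There are at most $T$ stages and at most $T$ levels. The total failure probability, including that of $\mathcal G$, is at most $5T^2e^{-\Lambda}\le\delta$. We work on the complementary event.

*Step 3: the regret of one round.* Fix a round $t$ in stage $j$, and let $h^*$ minimize $\theta_t$. For $i<m(t)$, let $\tilde y_i$ be the Gaussian vector drawn at the end of stage $i$. Level $i$ is not stale, so (2) and (i) give
$$|\theta_t(h)-\tilde y_i(h)|\le7\epsilon_i\qquad\text{for all }h\in A_i.$$
If $h^*\in A_i$, it follows that $h^*\in A_{i+1}$, and that every arm of $A_{i+1}$ has regret at most $28\epsilon_i$ in round $t$. By induction from $A_0=[K]$, every arm of $A_m$ has regret at most $56\epsilon_m$ for each $m\le m(t)$.

The pulled arm belongs to $A_{i(t)}$, and hence to $A_{\min\{m(t),i(t)\}}$. As $m(t)\le j$, its regret is at most
$$56\big(\epsilon_{m(t)}+\epsilon_{i(t)}\mathbb 1\{i(t)<j\}\big).\tag{10}$$

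*Step 4: summation.* By Lemma 10, the terms $\epsilon_{m(t)}$ with $t\in U$ sum to at most $7T\epsilon_*$. Every other nonzero term in the parentheses of (10) equals $\epsilon_i$ for a round that lies in a missed or audited level-$i$ block.

By (ii), (iii) and (1), the contribution of level $i$ in stage $j$ of epoch $k$ is at most
$$4\Lambda2^{j-i}\,n_i\epsilon_i=4\Lambda(\kappa k)^22^j\le8\Lambda\kappa k\sqrt{T_k}.$$
An epoch has at most $\Lambda^2$ pairs $(i,j)$. By Cauchy–Schwarz and Lemma 10,
$$\sum_{k\le M}\kappa k\sqrt{T_k}\le\kappa M^{3/2}\sqrt T\le T\epsilon_*.$$
Therefore $R_T\le\min\{T,\ 56(7+8\Lambda^3)T\epsilon_*\}$, and (3) finishes the proof. ∎

**Proof of Theorem 6.** A bandit learner can be run under full feedback, so it suffices to treat full feedback.

Let $d=\lfloor\log_2|\mathcal H|\rfloor$. Identify $2^d$ hypotheses with $\{\pm1\}^d$, and let any others duplicate one of these. Under $Q_\mu$, an example consists of a uniform index $\ell\in[d]$ and a label $Y\in\{\pm1\}$ with conditional mean $\mu_\ell$. The loss of $h$ is $\mathbb 1\{h_\ell\ne Y\}$, so its mean loss is
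$$\theta(\mu)(h)=\frac12-\frac{\langle h,\mu\rangle}{2d}.$$
By (9), $\mathrm{KL}(Q_\mu\|Q_{\mu'})\le2\|\mu-\mu'\|_2^2/d$. Both conditions in (7) thus hold with $\nu=d$.

Use the hard instances of Appendix C.2. The regret in a round $t$ of block $b$ is
$$\frac\tau{2d}\Big(\|\chi(g_b)\|_1-\langle h_t,\chi(g_b)\rangle\Big)\ge0.$$
By (5) and Lemma 12 with $w(h)=h$, its conditional expectation on $G_b$ is at least $3\tau/16$. Hence
$$\mathbb ER_T\ge\frac k2\cdot\frac T{2k}\cdot\frac{3\tau}{16}=\Omega\big(T\psi(d,V,S)\big).$$
Since $d\ge\frac12\ln|\mathcal H|$, we have $\psi(d,V,S)\ge\frac12\psi(\ln|\mathcal H|,V,S)$. Some realization of $g_{1:k}$ attains at least the average regret, which proves the claim. ∎
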